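# Stable sets, corner polyhedra and rounding on a circle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the edge formulation of the stable set problem on a simple graph without isolated vertices. Campêlo and Cornuéjols proved that its $\{0,1/2\}$-Chvátal closure, its Chvátal closure, its split closure and the intersection of its corner polyhedra are all obtained by adding the odd cycle inequalities. We give a short, self-contained proof of this theorem and of their description of each corner polyhedron. The main step is one rounding formula, which writes a point explicitly as an average of integer points. It replaces the classification of the bases, the computation of their inverses and the theory of lattice-free convex sets. The only outside tool is linear programming duality.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and no isolated vertex, and let $A$ be its edge-vertex incidence matrix. The stable sets of $G$ correspond to the points of

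$$S(G)=\{(x,y)\in\mathbb Z^n_+\times\mathbb R^m_+ : Ax+y=\mathbf 1\}. \tag{1}$$

Throughout, $y$ stands for $\mathbf 1-Ax$ and we identify $(x,y)$ with $x$. The linear relaxation of (1) is then the polytope $R(G)=\{x: x\ge0,\ y\ge0\}$.

Let $\mathcal B$ be the set of all bases of $[A\ \ I]$, and $\mathcal B_+$ the set of feasible ones. Given $B\in\mathcal B$, let $V_N\subseteq V$ and $E_N\subseteq E$ index the nonbasic variables. The cone of $B$ and its *corner polyhedron* [13] are

$$K_B=\{x\in\mathbb R^n: x_v\ge0\ (v\in V_N),\ y_e\ge0\ (e\in E_N)\},\qquad \operatorname{corner}(B)=\operatorname{conv}(K_B\cap\mathbb Z^n).$$

For $\mathcal B'\subseteq\mathcal B$, put $\operatorname{corner}(\mathcal B')=\bigcap_{B\in\mathcal B'}\operatorname{corner}(B)$.

The *Chvátal closure* consists of the points of $R(G)$ that satisfy $\lfloor\lambda A\rfloor x\le\lfloor\lambda\mathbf 1\rfloor$ for all $\lambda\in\mathbb R^m_+$ [8]. Using only $\lambda\in\{0,1/2\}^m$ gives the *$\{0,1/2\}$-Chvátal closure* [7]. The *split closure* [9] is the intersection, over all $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$, of the sets

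$$R^{\pi,\pi_0}=\operatorname{conv}\{x\in R(G): \pi x\le\pi_0\ \text{ or }\ \pi x\ge\pi_0+1\}.$$

We view a cycle $C$ as a set of edges, with vertex set $V(C)$, and write $x(U)=\sum_{v\in U}x_v$ and $y(F)=\sum_{e\in F}y_e$. Our purpose is to give a simpler proof of the following result.

**Theorem 1** (Campêlo and Cornuéjols [6]). *The $\{0,1/2\}$-Chvátal closure, the Chvátal closure and the split closure of (1), as well as $\operatorname{corner}(\mathcal B)$, are equal to*

$$\bar S(G)=\{x\in R(G): y(C)\ge1\text{ for every induced odd cycle }C\text{ of }G\}.$$

The description of the Chvátal closure goes back to Gerards and Schrijver [12]. The only proof of the whole theorem that we know is the one in [6]. It puts each basis in a block form, computes the inverse entry by entry, and factors the corner polyhedron. It then finds the facets of the factors from results on maximal lattice-free convex sets [4, 15], and reaches the split closure through a theorem of Andersen, Cornuéjols and Li [1].

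Here, the only structural fact needed about a basis is that its nonbasic edges form at most one cycle per component, which is a dimension count. The idea, for $x\in R(G)$, is to give each vertex $v$ an arc of length $x_v$ on a circle of length one, so that the ends of each nonbasic edge get disjoint arcs. The inequality $y(C)\ge1$ leaves enough room for the arcs to close up around an odd cycle $C$. Recording which arcs cover a random point of the circle gives an integer point of $K_B$ with mean $x$.

The ingredients have precedents. Assignments of arcs to vertices are the circular colorings of weighted graphs of Deuber and Zhu [11], and rounding with one common random shift is systematic sampling [14]. Proving a convex hull description by representing coordinates as sets is Zuckerberg's method [16], which Bärmann and Schneider [2, Theorem 3.3] applied to the stable set polytope of a single odd cycle. The integrality statement in our Lemma 2 could also be drawn from the much more general theorems of [12] or, for $x\ge0$, of [5]. Lemma 5 is a consequence of [1], for which Dash, Günlük and Raack [10] gave a short proof. We prove it with Bonami's membership linear program [3], after a change of variables. None of these results is assumed below.

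Section 2 contains the dimension count and Section 3 the rounding. Section 4 deduces the description of the corner polyhedra, and Section 5 treats the closures.

## 2 The nonbasic edges

Let $\chi_v$ be the unit vector of the vertex $v$. We call $\chi_v$ the *normal* of the variable $x_v$, and $\chi_u+\chi_v$ the normal of $y_{uv}$. A set of $n$ variables is the nonbasic set of a basis exactly when setting them to zero determines a unique solution of $Ax+y=\mathbf 1$. Equivalently, their normals are linearly independent.

**Lemma 1.** *For every $B\in\mathcal B$, each connected component of $(V,E_N)$ has at most one cycle.*

**Proof:** In a component with $k$ vertices, the normals of the edges are independent vectors supported on $k$ coordinates. So the component has at most $k$ edges, which is at most one more than a spanning tree. □

## 3 The rounding

Adding the equations $x_u+x_v+y_{uv}=1$ along a cycle $C$ gives

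$$y(C)=|C|-2x(V(C)). \tag{2}$$

In the next lemma, $x$ may have negative entries.

**Lemma 2.** *Let $F\subseteq E$ be such that each component of $(V,F)$ has at most one cycle. Let $x\in\mathbb R^n$ satisfy $y_e\ge0$ for all $e\in F$ and $y(C)\ge1$ for all odd cycles $C\subseteq F$. Then $x$ is a convex combination of integer vectors $\xi$ with $\lfloor x\rfloor\le\xi\le\lceil x\rceil$ and $\xi_u+\xi_v\le1$ for all $uv\in F$.*

**Proof:** Orient $F$ so that every cycle is directed. Give each oriented edge $e=(u,v)$ the length $\ell_e=x_u+t\,y_e$, where $t\in[0,1]$ depends only on the component of $e$. Since $y_e\ge0$,

$$x_u\le\ell_e\le1-x_v. \tag{3}$$

A cycle $C$ has total length $x(V(C))+t\,y(C)$, and we choose $t$ to make this an integer. If $C$ is odd, this is possible because $y(C)\ge1$. If $C$ is even, $t=1/2$ works by (2). In a component without a cycle, take $t=0$.

There are now real numbers $p_v$, $v\in V$, such that

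$$p_v\equiv p_u+\ell_e \pmod 1\qquad\text{for every oriented edge }e=(u,v). \tag{4}$$

Indeed, define them along a spanning tree of each component. The remaining edge, if any, satisfies (4) because the cycle has integer length. For $\theta\in[0,1)$, set

$$\xi_v(\theta)=\lfloor\theta+p_v+x_v\rfloor-\lfloor\theta+p_v\rfloor .$$

This number is $\lfloor x_v\rfloor$ or $\lceil x_v\rceil$, and it depends on $p_v$ only modulo 1. For an oriented edge $e=(u,v)$, put $a=\theta+p_u$. By (4) and (3),

$$\xi_u(\theta)+\xi_v(\theta)=\big(\lfloor a+x_u\rfloor-\lfloor a+\ell_e\rfloor\big)+\big(\lfloor a+\ell_e+x_v\rfloor-\lfloor a\rfloor\big)\le0+1 .$$

Finally, $\int_0^1\lfloor\theta+c\rfloor\,d\theta=c$ for every real $c$. Hence $x=\int_0^1\xi(\theta)\,d\theta$, which is a convex combination of the finitely many values of $\xi$. □

## 4 The corner polyhedra

The two lemmas give the description of the corner polyhedron found in [6].

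**Theorem 2.** *For every $B\in\mathcal B$, feasible or not,*

$$\operatorname{corner}(B)=\{x\in K_B: y(C)\ge1\text{ for every odd cycle }C\subseteq E_N\}.$$

**Proof:** Let $C\subseteq E_N$ be an odd cycle. At an integer point of $K_B$, the number $y(C)$ is non-negative, and it is odd by (2). So $y(C)\ge1$ is valid for $\operatorname{corner}(B)$.

Conversely, let $x$ belong to the right-hand side. By Lemma 1, we can apply Lemma 2 with $F=E_N$. The resulting integer vectors $\xi$ satisfy the edge constraints of $K_B$, and $\xi_v\ge\lfloor x_v\rfloor\ge0$ for $v\in V_N$. Thus they lie in $K_B$. □

As observed in [6], each of these cycle inequalities comes from one tableau row. To see this, list the edges of $C$ as $e_1,\dots,e_{2k+1}$, starting and ending at a vertex $v$. The alternating sum of their equations gives $x_v+\frac12\sum_j(-1)^{j+1}y_{e_j}=\frac12$. This is the tableau row of $x_v$, and its fractional Gomory cut is $y(C)\ge1$.

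To intersect the corner polyhedra, we use the standard fact that cycles with chords are redundant.

**Lemma 3.** *Every $x\in\bar S(G)$ satisfies $y(C)\ge1$ for all odd cycles $C$ of $G$.*

**Proof:** We use induction on $|C|$, and may assume that $C$ has a chord. The chord forms a shorter odd cycle $C'$ with one of the two paths of $C$ between its ends. The vertices of $C$ outside $C'$ are consecutive and even in number, so they have a perfect matching $M\subseteq C$. By (2), $y(C)=y(C')+2y(M)\ge1$. □

**Lemma 4.** $\operatorname{corner}(\mathcal B)=\operatorname{corner}(\mathcal B_+)=\bar S(G)$.

**Proof:** Theorem 2 and Lemma 3 give $\bar S(G)\subseteq\operatorname{corner}(\mathcal B)\subseteq\operatorname{corner}(\mathcal B_+)$. It remains to obtain each inequality of $\bar S(G)$ from a feasible basis. We follow the choices made in [6]:

| Inequality | $V_N$ | $E_N$ | Basic solution $x$ |
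|---|---|---|---|
| $x_v\ge0$ | $V$ | $\emptyset$ | $0$ |
| $y_{uv}\ge0$ | $V\setminus\{u\}$ | $\{uv\}$ | $\chi_u$ |
| $y(C)\ge1$ | $V\setminus V(C)$ | $C$ | $\frac12\sum_{v\in V(C)}\chi_v$ |

In each row, setting the $n$ listed variables to zero forces the displayed solution, in the last row because $C$ is odd. This solution lies in $R(G)$, so the row defines a basis $B\in\mathcal B_+$. By Theorem 2, the inequality is valid for $\operatorname{corner}(B)$. □

## 5 The split and Chvátal closures

We use linear programming duality in the following form. A linear program over a non-empty polytope in $\mathbb R^n$ has $n$ constraints, with linearly independent normals, that alone give the same optimal value. They are the constraints of an optimal basis of the dual.

**Lemma 5.** *Every point of $R(G)\cap\operatorname{corner}(\mathcal B)$ belongs to the split closure.*

**Proof:** Fix such a point $x$ and a pair $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$. We may assume that $f=\pi x-\pi_0$ satisfies $0<f<1$, since otherwise $x\in R^{\pi,\pi_0}$ is immediate. Consider the linear program in $d\in\mathbb R^n$

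$$\max\{\pi d:\ x-fd\in R(G),\ \ x+(1-f)d\in R(G)\}. \tag{5}$$

Its feasible set is a polytope containing $0$. Keep $n$ independent constraints that give the same optimal value. Their normals are non-zero multiples of the normals of $n$ variables, and these variables form the nonbasic set of some $B\in\mathcal B$.

Write $x$ as a convex combination of integer points of $K_B$, and group these points by their side of the split. This puts $x$ on a segment in $K_B$ with one end on each side. The segment meets the two hyperplanes of the split at points $x-fd$ and $x+(1-f)d$, where $\pi d=1$. Both points lie in $K_B$, so $d$ satisfies the constraints that we kept.

Therefore (5) has a feasible solution $d^*$ with $\pi d^*\ge1$. The points $x^0=x-fd^*$ and $x^1=x+(1-f)d^*$ lie in $R(G)$ and satisfy $\pi x^0\le\pi_0$ and $\pi x^1\ge\pi_0+1$. Hence $x=(1-f)x^0+fx^1\in R^{\pi,\pi_0}$. □

We can now prove Theorem 1, in the fuller form of [6, Theorem 3] that includes the feasible bases.

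**Theorem 3.** *Let $G$ be a simple graph without isolated vertices. Then $\operatorname{corner}(\mathcal B)$, $\operatorname{corner}(\mathcal B_+)$ and the split, Chvátal and $\{0,1/2\}$-Chvátal closures of (1) all equal $\bar S(G)$.*

**Proof:** By Lemma 4, it is enough to check that

$$\bar S(G)\ \subseteq\ \text{split closure}\ \subseteq\ \text{Chvátal closure}\ \subseteq\ \{0,1/2\}\text{-Chvátal closure}\ \subseteq\ \bar S(G).$$

The first inclusion follows from Lemmas 4 and 5.

For the second, let $\lambda\ge0$, $\pi=\lfloor\lambda A\rfloor$ and $\pi_0=\lfloor\lambda\mathbf 1\rfloor$. Every $x\in R(G)$ satisfies $\pi x\le\lambda Ax\le\lambda\mathbf 1<\pi_0+1$, so $\pi x\le\pi_0$ holds on $R^{\pi,\pi_0}$.

The third holds by definition. For the last, let $C$ be an odd cycle, and take $\lambda_e=1/2$ on $C$ and $\lambda_e=0$ elsewhere. The resulting inequality is $x(V(C))\le(|C|-1)/2$, which is $y(C)\ge1$ by (2). □
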